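# A Topology-Free Rolling Sum Lemma for the Gradient Noise in Push-Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient tracker of stochastic Push-Pull carries noise that persists however small the stepsize is. Known bounds on this noise grow with the mixing time or the skewness of the digraph, and can be exponential in the number $n$ of nodes. We remove both dependences. On every static digraph with the usual out-degree weights, independent gradient noise of variance $\sigma^2$ produces tracker noise of total variance at most $8n\sigma^2$. The constant $8$ cannot be lowered below $3$. For arbitrary column-stochastic weights with diagonal entries at least $\delta>0$, the sharp constant is $1/\delta$. The proof uses a maximum principle and a surgery on pairs of random walks. As an application, for smooth nonconvex objectives and degree-based weights, one fixed low-precision message format preserves asymptotic linear speedup on all static strongly connected digraphs.

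## 1 Introduction

Consider $n$ nodes that communicate over a directed graph in order to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
The Push-Pull method [2, 3, 4] mixes models with a row-stochastic matrix $A$ and gradient trackers with a column-stochastic matrix $B$:
$$\mathbf x^{(k+1)}=A\mathbf x^{(k)}-\alpha\mathbf y^{(k)},\qquad \mathbf y^{(k+1)}=B\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}.\tag{1}$$
Here $\mathbf g^{(k)}$ stacks the stochastic gradients and $\mathbf y^{(0)}=\mathbf g^{(0)}$.

Liang, Luo and Yuan [1] proved that (1) has linear speedup on static strongly connected digraphs; see also You and Pu [5]. The obstacle in [1] is a tracking error that does not tend to zero with $\alpha$. It is bounded there by a rolling sum lemma and then neutralized by descending over blocks of $m$ steps. The present paper determines how large this error is.

### 1.1 Earlier bounds

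In [1, Lemma 7], the noise term in the mean squared tracking error is $20M_Bs_B\,n\sigma^2$. The factors $M_B$ and $s_B$ measure the size and the duration of the transient $B^t-B_\infty$.

The closest result to ours is due to Frasca, Carli, Fagnani and Zampieri [6], who met the sum $\frac1n\sum_t\|B^t(I-B)\|_F^2$ in quantized consensus. For a normal doubly stochastic matrix with diagonal at least $\delta$, diagonalization and Gershgorin's theorem bound it by $(1-\delta)/\delta$. The standard energy argument in the Perron-weighted norm extends this to irreducible column-stochastic matrices, but it loses the skewness $\kappa_B=\max\pi_B/\min\pi_B$.

Related sums occur in load balancing on undirected graphs [7]. Refined analyses of noise in gradient tracking cover symmetric matrices [8], and diagonalizable doubly stochastic matrices up to an eigenvector condition number [9].

### 1.2 Motivation and main results

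On an unbalanced digraph, mass can spread out and then concentrate again, so the Euclidean norm is not monotone along the tracker recursion. Noise can also stay trapped in one region for an exponentially long time. This leads to two questions.

- **Q1.** Can a badly connected digraph amplify the noise in the tracker by an arbitrarily large factor?
- **Q2.** Must the precision of the messages in (1) increase as the digraph gets worse?

With degree-based weights, the answer to both is no. Theorems 1 and 2 bound the noise gain by local features of the weights and show that these bounds are tight. Theorem 3 transfers the result to the nonlinear recursion (1).

| Source | Matrix $B$ | Tracker noise divided by $n\sigma^2$ |
|---|---|---|
| [6] | normal, doubly stochastic, diagonal $\ge\delta$ | $1/\delta$ |
| Weighted-norm argument | irreducible, diagonal $\ge\delta$ | $\kappa_B/\delta$ |
| [1] | primitive | $O(M_Bs_B)$ |
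| Theorems 1, 2 | diagonal $\ge\delta$ | $1/\delta$, sharp |
| Theorems 1, 2 | out-degree weights, any digraph | $8$, best constant $\ge3$ |

Theorem 4 answers Q2. Compressed Push-Pull was introduced in [10], with damped mixing, exact gradients and strongly convex objectives. Quantized push-sum attains linear speedup when the relative quantization error is small compared with the spectral gap [11], and arbitrary compression can be handled by damping [12]. Our message format does not depend on the network, and we use neither damping nor bounded gradients. The price, which [11] does not pay, is a factor of at most $3$ in the leading term.

Section 2 fixes the setting, Section 3 proves the matrix inequality, and Section 4 applies it.

## 2 Notations, Assumptions and Metrics

Bold letters denote $n\times d$ matrices with one row per node, and a bar denotes the average of the rows. The matrix $\nabla\mathbf f^{(k)}$ stacks the gradients $\nabla f_i(x_i^{(k)})$, and $\mathbf G^{(k)}=\mathbf g^{(k)}-\nabla\mathbf f^{(k)}$ is the noise. The coordinate vectors are $e_j$. **Matrix powers and sequences with a negative index are zero.**

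**Assumption 1.** $A$ is row-stochastic and $B=(b_{ij})$ is column-stochastic. Both are irreducible and have positive diagonal.

Let $\pi_A,\pi_B$ be their Perron probability vectors. Put $A_\infty=\mathbb 1\pi_A^\top$, $B_\infty=\pi_B\mathbb 1^\top$ and $c=n\pi_A^\top\pi_B>0$. Let $s_B=\sum_{t\ge0}\|B^t-B_\infty\|_2$, which is at most the quantity of that name in [1], and define $s_A$ likewise.

**Assumption 2.** Each $f_i$ is $L$-smooth. All nodes start at one point $x^{(0)}$, and $f(x^{(0)})-\inf f\le\Delta$ for some $\Delta>0$.

**Assumption 3.** Each stochastic gradient uses a fresh independent sample. It is conditionally unbiased, with conditional variance at most $\sigma^2$ for some $\sigma>0$.

For a column-stochastic $B$ with positive diagonal, define
$$\delta_B=\min_j b_{jj},\qquad \gamma_B=\max\Big\{1,\ \max_{i,j}\frac{(B^\top B)_{ij}}{b_{jj}}\Big\},\qquad \nu_B=\min\Big\{\frac1{\delta_B},\ 2\gamma_B+6\Big\}.$$
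We write $\nu_A$ for the same quantity computed from $A^\top$.

If every diagonal entry is a largest entry of its column, then $(B^\top B)_{ij}=\sum_l b_{li}b_{lj}\le b_{jj}$. In that case $\gamma_B=1$ and $\nu_B\le8$. This covers the *out-degree weights*, in which each node splits its tracker equally among itself and its out-neighbors. Similarly, $\nu_A\le8$ for the *in-degree weights*, in which each node averages uniformly over itself and its in-neighbors.

Our main object is the $m$-step noise gain of node $j$:
$$V_m(j)=\sum_{t\ge0}\|(B^t-B^{t-m})e_j\|^2 .$$

## 3 Analysis: Noise Gain

In this section $B$ is any column-stochastic matrix with positive diagonal. No connectivity is assumed.

### 3.1 Basic Transformation

Regard $P=B^\top$ as a transition matrix, with holding probabilities $h(a)=P(a,a)$. Fix $\lambda\in(0,1)$ and set
$$S=\lambda P,\qquad \Gamma=\sum_{t\ge0}S^t(S^\top)^t,\qquad K=(I-S)\Gamma,\qquad \Phi=\max_{a,b}|K(a,b)|.$$

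**Lemma 1 (Maximum principle).** There is a node $v$ with $K(v,v)=\Phi$. All diagonal entries of $K$ are positive, and for all $j$ and $m\ge1$,
$$\sum_{t\ge0}\|e_j^\top(S^t-S^{t-m})\|^2\le2m\Phi.\tag{2}$$

*Proof.* Expanding the squares shows that the left side of (2) equals
$$2\big((I-S^m)\Gamma\big)(j,j)=2\sum_{i=0}^{m-1}(S^iK)(j,j).$$
Each $S^i$ is substochastic, which gives (2). Taking $m=1$ and keeping only the term $t=0$ gives $K(j,j)\ge1/2$.

Since $\Gamma$ is symmetric and $\Gamma-S\Gamma S^\top=I$, we have
$$K+SK^\top=I.\tag{3}$$
Hence $|K(a,b)|\le\lambda\Phi<\Phi$ for $a\ne b$, and the maximum lies on the diagonal. ∎

### 3.2 Technical Lemmas

**Lemma 2.** $2\lambda\Phi\le1/\delta_B$.

*Proof.* The $(v,v)$ entry of (3) gives
$$1=\Phi+\lambda\sum_aP(v,a)K(v,a)\ge\Phi+\lambda h(v)\Phi-\lambda(1-h(v))\Phi\ge2\lambda\delta_B\Phi.\qquad∎$$

With out-degree weights, $1/\delta_B$ can be as large as $n$. To remove this dependence we use the fact that a walk which rarely holds also rarely collides with another walk.

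Let $X,X'$ be independent chains with transition matrix $P$, both started at $v$. Define the following times, any of which may be infinite:
$$\rho=\inf\{t\ge1:X_t=X'_t\},\qquad \tau=\inf\{t\ge1:X_t=X'_{t-1}\},\qquad \tau'=\inf\{t\ge1:X'_t=X_{t-1}\}.$$
Let $\mathcal E=\{\rho<\tau,\ \rho<\tau'\}$, $p=\mathbb P(\mathcal E)$ and $q=\mathbb P(\tau\le\rho)$. Symmetry between the two chains gives
$$p\ge1-2q.\tag{4}$$

We say that $X$ *holds at* $s$ if $X_{s+1}=X_s$. A time $s\ge0$ is *admissible* if $s<\rho$ and $X$ holds at none of $0,\dots,s-1$. Put
$$R=\sum_{s\text{ admissible}}h(X_s),\qquad z=\mathbb E[\min\{R,1\};\mathcal E].$$

**Lemma 3 (Inserting a hold).** We have $z\le q$ and $\lambda\Phi(q+z)\le1$.

*Proof.* Write $\varphi(a)=K(a,a)\in(0,\Phi]$. By the definition of $K$,
$$\Phi=\mathbb E\sum_{\ell\ge0}(-\lambda)^\ell\,\mathbf 1\{X_{\lceil\ell/2\rceil}=X'_{\lfloor\ell/2\rfloor}\}.$$
Thus the chains move alternately, $X$ first, and a coincidence after $\ell$ moves has weight $(-\lambda)^\ell$.

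The first coincidence with $\ell\ge1$ occurs at $\ell=\min\{2\rho,2\tau-1\}$. From that moment we again have two independent chains that start at a common node and move alternately. The strong Markov property therefore gives
$$\Phi=1+\mathbb E[\lambda^{2\rho}\varphi(X_\rho);\rho<\tau]-\mathbb E[\lambda^{2\tau-1}\varphi(X_\tau);\tau\le\rho,\ \tau<\infty].\tag{5}$$

Take a pair of finite paths $\omega=(X_0,\dots,X_\rho;\,X'_0,\dots,X'_\rho)$ in $\mathcal E$, and an admissible time $s$. Keep the second path and replace the first by
$$\tilde X=(X_0,\dots,X_s,X_s,X_{s+1},\dots,X_\rho).$$
The cylinder event $C(\omega,s)$ specified by the new pair has probability $h(X_s)\mathbb P(\omega)$.

These cylinders are pairwise disjoint, because $(\omega,s)$ can be recovered from any outcome in $C(\omega,s)$. The time $s$ is the first hold of $\tilde X$. The length $\rho$ is the first $t\ge\max\{s,1\}$ with $\tilde X_{t+1}=X'_t$. Deleting the hold then restores $\omega$.

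Let $\tilde\rho,\tilde\tau$ be the times belonging to the new pair. We claim that on $C(\omega,s)$,
$$\tilde\tau\le\tilde\rho,\qquad\tilde\tau<\infty,\qquad \lambda^{2\tilde\tau-1}\varphi(\tilde X_{\tilde\tau})\ge\lambda^{2\rho+1}\varphi(X_\rho).\tag{6}$$
If $s=0$, then $\tilde\tau=1$ and $\tilde X_1=v$, so (6) follows from $\varphi(v)=\Phi$. If $s\ge1$, consider two ranges of $t$.

- For $1\le t\le s$, we have $\tilde X_t=X_t$. This differs from $X'_t$ because $t<\rho$, and from $X'_{t-1}$ because $t<\tau$.
- For $s<t\le\rho$, we have $\tilde X_t=X_{t-1}$. This differs from $X'_t$ because $t<\tau'$, and from $X'_{t-1}$ because $1\le t-1<\rho$.

Finally, $\tilde X_{\rho+1}=X_\rho=X'_\rho$. Hence $\tilde\tau=\rho+1\le\tilde\rho$, which proves (6).

Summing over the disjoint cylinders gives $q\ge\mathbb E[R;\mathcal E]\ge z$. It also shows that the last expectation in (5) is at least $\lambda\,\mathbb E[R\lambda^{2\rho}\varphi(X_\rho);\mathcal E]$. The event $\mathcal E$ is contained in $\{\rho<\tau\}$, which has probability $1-q$. Consequently,
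$$\Phi\le1+(1-q-p)\Phi+\Phi\,\mathbb E[1-\lambda\min\{R,1\};\mathcal E]=1+(1-q-\lambda z)\Phi.$$
Thus $\lambda\Phi(q+z)\le\Phi(q+\lambda z)\le1$. ∎

**Lemma 4.** $\lambda\Phi\le\gamma_B+3$.

*Proof.* Write $\gamma=\gamma_B$ and fix $a>0$. Let $J_s$ be the indicator that $s$ is admissible and $\sum_{i\le s}h(X_i)\le a$. It is determined by the two chains up to time $s$, and $\sum_sJ_sh(X_s)\le a$.

Given the chains up to time $s$, the chain $X$ holds at $s$ with probability $h(X_s)$. The chains meet at time $s+1$ with probability
$$(B^\top B)_{X'_s,X_s}\le\gamma h(X_s).$$
If $\rho<\infty$, one of these two events occurs at the last admissible time $s$. If moreover $R\le a$, then $J_s=1$ for that time. A union bound gives
$$\mathbb P(\rho<\infty,\ R\le a)\le(1+\gamma)\,\mathbb E\sum_sJ_sh(X_s)\le(1+\gamma)a.$$
Since $\rho<\infty$ on $\mathcal E$,
$$z=\int_0^1\mathbb P(\mathcal E,\ R>a)\,da\ge\int_0^{p/(1+\gamma)}\big(p-(1+\gamma)a\big)\,da=\frac{p^2}{2(1+\gamma)}.$$
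By (4), $p^2\ge2p-1\ge1-4q$. Therefore
$$1\le2(1+\gamma)z+4q=(\gamma+3)(q+z)-(\gamma-1)(q-z)\le(\gamma+3)(q+z),$$
where we used $\gamma\ge1$ and $z\le q$. Lemma 3 completes the proof. ∎

### 3.3 Main Theorem

**Theorem 1 (Topology-free rolling sum).** For every column-stochastic $B$ with positive diagonal, every node $j$ and every $m\ge1$,
$$V_m(j)\le\nu_B\,m.$$
In particular, $V_m(j)\le8m$ on every digraph with out-degree weights.

*Proof.* By Lemmas 2 and 4, the right side of (2) is at most $\nu_Bm/\lambda$. Let $\lambda\uparrow1$ and apply Fatou's lemma. ∎

To interpret the theorem, note that the part of the tracker driven by the noise is
$$\boldsymbol\zeta^{(k)}=\sum_{i=0}^k(B^{k-i}-B^{k-i-1})\mathbf G^{(i)}.$$
Under Assumption 3, noise rows from different nodes or times are orthogonal in $L^2$. Summing over a block telescopes the coefficients, so for every $k$, $m$ and $\alpha$,
$$\mathbb E\Big\|\sum_{i=0}^{m-1}\boldsymbol\zeta^{(k+i)}\Big\|_F^2\le\sigma^2\sum_jV_m(j)\le\nu_B\,m\,n\sigma^2.\tag{7}$$
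Up to the factor $\nu_B$, the noise in the block sums of [1] obeys the same bound as raw gradient noise. This holds even for blocks far shorter than the mixing time.

### 3.4 Tightness

Fix $h\in(0,1)$ and a positive probability vector $\mu\in\mathbb R^W$, and put $U=\|\mu\|^2$. Arrange $N\ge2$ layers of $W$ nodes in a ring. Each node keeps weight $h$ and sends weight $(1-h)\mu_i$ to the $i$-th node of the next layer. This digraph is strongly connected. All columns of $B$ have the same norm, so
$$\delta_B=h,\qquad\gamma_B=\max\{1,\ h+(1-h)^2U/h\}.$$

**Theorem 2.** On these layered rings, for every node $j$ and every fixed $m$,
$$\liminf_{N\to\infty}V_m(j)\ge\frac{Um}h,\qquad \liminf_{N\to\infty}V_1(j)\ge\frac Uh+\frac{2(1-U)}{1+h}\ge\gamma_B.$$
Consequently:

1. The bound $m/\delta_B$ is sharp for every $m$ and every $\delta_B\in(0,1)$.
2. Over all digraphs in which every node uses the weights $(h,(1-h)\mu)$, the supremum of $V_1$ lies in $[\gamma_B,\,2\gamma_B+6]$.
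3. For out-degree weights, the constant $8$ cannot be replaced by a number below $3$, even after averaging over $j$.

*Proof.* Let $a_t$ be the binomial law with parameters $t$ and $1-h$. For $t<N$, the vector $B^te_j$ has mass $a_t(0)=h^t$ at $j$, and equals $a_t(\ell)\mu$ on the $\ell$-th following layer. Hence
$$\liminf_NV_m(j)\ge U\sum_{t,\ell\ge0}\big(a_t(\ell)-a_{t-m}(\ell)\big)^2+(1-U)\sum_{t\ge0}\big(a_t(0)-a_{t-m}(0)\big)^2.$$
The generating function of $a_t(\ell)$ in $t$ is $((1-h)w)^\ell/(1-hw)^{\ell+1}$. For $|w|=1$ and $w\ne1$, the squared moduli of these functions sum over $\ell$ to
$$\frac1{|1-hw|^2-(1-h)^2}=\frac1{h|1-w|^2}.$$
By Parseval's identity, the double sum is the mean of $|1-w^m|^2/(h|1-w|^2)$ over the unit circle, which is $m/h$. For $m=1$ the single sum is $2/(1+h)$.

The resulting bound for $m=1$ is at least $U/h+1-U$. This number is at least $1$, and it exceeds $h+(1-h)^2U/h$ by $(1-h)(1+U)$. This proves the displayed inequalities, and Theorem 1 then gives item 2. For item 1 take $W=1$. For item 3 take $\mu$ uniform and $h=1/(W+1)$, and let $W\to\infty$. ∎

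**Remark 1 (The improvement can be exponential).** Take two copies of the path $1\to2\to\dots\to N$, so that $n=2N$. Add an edge from each node $i\ge2$ to node $1$ of its own copy, and from each node $N$ to node $1$ of the other copy. Use out-degree weights.

The Perron mass halves at each step after node $2$, so $\kappa_B\ge2^{N-2}$. An excursion from node $1$ reaches the other copy with probability $2^{1-N}$, whereas each copy has Perron mass $1/2$. Thus $\|(B^t-B_\infty)e_1\|_1\ge1/2$ for $t\le2^{N-3}$, and $s_B\ge2^{N-4}/\sqrt n$. In contrast, $\nu_B=3$.

**Remark 2 (The graph must be static).** Let node $0$ keep half of its mass and send the rest alternately to two absorbing nodes $1$ and $2$. Each unit of noise at node $0$ leaves the permanent trace $\pm(e_1-e_2)/3$ in the tracker. The variance therefore grows linearly in time, although all diagonal entries are at least $1/2$. See [13] for the related failure of linear speedup on periodic digraphs.

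## 4 Convergence Analysis and Linear Speedup

We analyze (1) together with a compressed version. Let $\mathcal C_x,\mathcal C_y$ be unbiased random maps, applied to each row with fresh randomness, such that
$$\mathbb E\|\mathcal C_x(u)-u\|^2\le\omega_x\|u\|^2,\qquad\mathbb E\|\mathcal C_y(u)-u\|^2\le\omega_y\|u\|^2.$$
Translate the problem so that $x^{(0)}=0$, set $\mathbf y^{(0)}=\mathbf g^{(0)}$, and run
$$\begin{aligned}
\hat{\mathbf x}^{(k)}&=\hat{\mathbf x}^{(k-1)}+\mathcal C_x(\mathbf x^{(k)}-\hat{\mathbf x}^{(k-1)}),\qquad\hat{\mathbf y}^{(k)}=\mathcal C_y(\mathbf y^{(k)}),\\
\mathbf x^{(k+1)}&=\mathbf x^{(k)}+(A-I)\hat{\mathbf x}^{(k)}-\alpha\hat{\mathbf y}^{(k)},\\
\mathbf y^{(k+1)}&=\mathbf y^{(k)}+(B-I)\hat{\mathbf y}^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}.
\end{aligned}\tag{8}$$
Only the outputs of the compressors are transmitted. When $\omega_x=\omega_y=0$, this is (1).

The scheme is an undamped form of the method in [10], with two changes. Models are mixed as in [11, 14], and the descent step uses $\hat{\mathbf y}$ in place of $\mathbf y$. The second change makes the tracker's compression error enter in the same way as gradient noise.

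Throughout this section, Assumptions 1–3 hold and
$$(\nu_B-1)\,\omega_y<1,\qquad4\nu_A\,\omega_x<1.\tag{9}$$
In Lemmas 5–7, $\alpha=a/\sqrt T$ for a fixed $a>0$. Constants $C$ may depend on the problem, the network, the compressors and $a$, but not on $T$.

### 4.1 Basic Transformation

For a random sequence $\mathbf z$ and a matrix sequence $(U_t)$, write
$$\|\mathbf z\|_T^2=\frac1T\sum_{k<T}\mathbb E\|\mathbf z^{(k)}\|_F^2,\qquad(U*\mathbf z)^{(k)}=\sum_{i=0}^kU_{k-i}\mathbf z^{(i)}.$$
Let $\mathbf z_-^{(k)}=\mathbf z^{(k-1)}$ and $\partial\mathbf z=\mathbf z-\mathbf z_-$. We use the ordinary rolling sum inequality of [1, Lemma 1] in the form $\|U*\mathbf z\|_T\le(\sum_t\|U_t\|_2)\|\mathbf z\|_T$, which follows from Minkowski's inequality.

Put $D^B_t=B^t-B^{t-1}$ and $N^B_t=B^t-B_\infty$ for $t\ge0$, and likewise for $A$. These sequences are absolutely summable, and
$$D^B*\mathbf z=B_\infty\mathbf z+\partial(N^B*\mathbf z)=B_\infty\mathbf z+N^B*\partial\mathbf z.\tag{10}$$

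Let $\mathbf E_x=\hat{\mathbf x}-\mathbf x$, $\mathbf E_y=\hat{\mathbf y}-\mathbf y$ and $Y=\|\mathbf y\|_T$. All second moments are finite by induction. The rows of $\mathbf G,\mathbf E_x,\mathbf E_y$, over all nodes and times, are pairwise orthogonal in $L^2$.

Substituting these errors into (8) and unrolling gives
$$\hat{\mathbf x}=D^A*\mathbf E_x-\alpha\,(A^t)*\hat{\mathbf y}_-,\qquad\hat{\mathbf y}=D^B*(\mathbf g+\mathbf E_y).\tag{11}$$
By (10),
$$\mathbf y=B_\infty\nabla\mathbf f+\mathbf r+\boldsymbol\zeta,\qquad\mathbf r=N^B*\partial\nabla\mathbf f,\qquad\boldsymbol\zeta=D^B*\mathbf G+(D^B*\mathbf E_y-\mathbf E_y).\tag{12}$$
Smoothness gives
$$\|\mathbf r\|_T\le s_B\big(T^{-1/2}\|\nabla\mathbf f^{(0)}\|_F+L\|\partial\mathbf x\|_T\big).\tag{13}$$
Since $D_0^B=I$, orthogonality and Theorem 1 give
$$\|\boldsymbol\zeta\|_T^2\le\nu_Bn\sigma^2+(\nu_B-1)\omega_yY^2.\tag{14}$$

### 4.2 Consensus Lemma

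**Lemma 5.** We have $\|(I-A_\infty)\mathbf x\|_T+\|\mathbf r\|_T\le CT^{-1/2}(1+Y)$.

*Proof.* Let $\mathbf p=\mathbf x-\hat{\mathbf x}_-=\partial\hat{\mathbf x}-\mathbf E_x$ be the input of $\mathcal C_x$, with rows $p_i$. By (11),
$$\mathbf p=\big((\partial D^A)*\mathbf E_x-\mathbf E_x\big)-\alpha D^A*\hat{\mathbf y}_-.$$
Theorem 1 applied to $A^\top$ gives $\sum_t\|e_i^\top(D^A_t-D^A_{t-1})\|^2\le4\nu_A$. Subtracting $\mathbf E_x$ only removes the term $t=0$. Also $\|\hat{\mathbf y}\|_T^2\le(1+\omega_y)Y^2$. By orthogonality,
$$\max_i\|p_i\|_T\le\sqrt{4\nu_A\omega_x}\,\max_j\|p_j\|_T+C\alpha Y.$$
Condition (9) now yields $\|\mathbf p\|_T+\|\mathbf E_x\|_T\le C\alpha Y$.

Since $\partial\mathbf x=\mathbf p+(\mathbf E_x)_-$, inequality (13) gives the bound on $\mathbf r$. The other bound follows from
$$(I-A_\infty)\mathbf x=(I-A_\infty)(D^A*\mathbf E_x-\mathbf E_x)-\alpha N^A*\hat{\mathbf y}_-.\qquad∎$$

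### 4.3 Descent Lemma

We express the telescoping observed in [1] through the usual device of a perturbed iterate. Put $\eta=c\alpha$ and $\mathbf Z=\mathbf G+\mathbf E_y$, and define
$$w=\pi_A^\top\mathbf x+\alpha\,\pi_A^\top(N^B*\mathbf Z)_-.$$

**Lemma 6.** We have $\|\mathbf x-\mathbb 1w\|_T\le CT^{-1/2}(1+Y)$. If $\eta L\le1$, then
$$\|\nabla f(w)\|_T^2\le\frac{2\Delta}{\eta T}+\frac{\eta L}n\Big(\sigma^2+\frac{\omega_yY^2}n\Big)+\frac{C(1+Y)^2}T.\tag{15}$$

*Proof.* The first claim follows from Lemma 5 and $\|\mathbf Z\|_T\le C(1+Y)$.

By (10) and (11), $\hat{\mathbf y}=B_\infty(\nabla\mathbf f+\mathbf Z)+\mathbf r+\partial(N^B*\mathbf Z)$. Multiplying the model update by $\pi_A^\top$ therefore gives
$$w^{(k+1)}=w^{(k)}-\eta\big(u^{(k)}+\bar Z^{(k)}\big),\qquad u=\overline{\nabla f}+c^{-1}\pi_A^\top\mathbf r.$$
Both $w^{(k)}$ and $u^{(k)}$ are determined before the samples of iteration $k$ are drawn, and $\bar Z^{(k)}$ is conditionally centered. Use smoothness, the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, and $\eta L\le1$ to obtain
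$$\mathbb Ef(w^{(k+1)})\le\mathbb Ef(w^{(k)})-\frac\eta2\mathbb E\|\nabla f(w^{(k)})\|^2+\frac\eta2\mathbb E\|\nabla f(w^{(k)})-u^{(k)}\|^2+\frac{\eta^2L}2\mathbb E\|\bar Z^{(k)}\|^2.$$
The first claim and Lemma 5 give $\|\nabla f(w)-u\|_T\le CT^{-1/2}(1+Y)$. Orthogonality gives $\|\bar Z\|_T^2\le\sigma^2/n+\omega_yY^2/n^2$. Summing over $k<T$ and using $w^{(0)}=x^{(0)}$ proves (15). ∎

### 4.4 Gradient Consensus Lemma

**Lemma 7.** As $T\to\infty$, we have $\|\mathbf y-\boldsymbol\zeta\|_T=O(T^{-1/4})$ and
$$\limsup Y^2\le\frac{\nu_Bn\sigma^2}{1-(\nu_B-1)\omega_y}.$$

*Proof.* For large $T$, (15) gives $\|\nabla f(w)\|_T\le CT^{-1/4}(1+Y)$. By smoothness and the first claim of Lemma 6, a bound of the same form holds for $B_\infty\nabla\mathbf f=n\pi_B\overline{\nabla f}$. Then (12) and Lemma 5 give
$$\|\mathbf y-\boldsymbol\zeta\|_T\le CT^{-1/4}(1+Y).$$
Combining this with (14),
$$Y\le\sqrt{\nu_Bn\sigma^2+(\nu_B-1)\omega_yY^2}+CT^{-1/4}(1+Y).$$
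By (9), $Y$ is bounded for large $T$. Both claims follow. ∎

### 4.5 Main Theorems

**Theorem 3 (Size of the tracking error).** Run the uncompressed method (1) under Assumptions 1–3.

(a) If $\theta=\alpha L(1+2s_A)s_B<1$, then for every $T$,
$$(1-\theta)\|\mathbf y-B_\infty\nabla\mathbf f\|_T\le\sigma\sqrt{\nu_Bn}+\frac{s_B\|\nabla\mathbf f^{(0)}\|_F}{\sqrt T}+\theta\|B_\infty\nabla\mathbf f\|_T.$$

(b) If $\alpha=a/\sqrt T$ with $a>0$ fixed, and $\Delta_y=(I-B_\infty)\mathbf y$, then
$$\limsup_{T\to\infty}\|\mathbf y\|_T^2\le\nu_Bn\sigma^2,\qquad\limsup_{T\to\infty}\|\Delta_y\|_T^2\le(\nu_B+1)n\sigma^2.$$
If every noise variance equals $\sigma^2$, then $\|\mathbf y\|_T^2\to\sigma^2\sum_jV_1(j)$. For out-degree weights this limit lies in $[n\sigma^2,\,8n\sigma^2]$.

*Proof.* Here $\partial\mathbf x=-\alpha D^A*\mathbf y_-$, so $\|\partial\mathbf x\|_T\le\alpha(1+2s_A)Y$. Insert this into (12)–(14) and use $Y\le\|\mathbf y-B_\infty\nabla\mathbf f\|_T+\|B_\infty\nabla\mathbf f\|_T$. This proves (a).

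For (b), Lemma 7 allows us to replace $\mathbf y$ by $D^B*\mathbf G$. Orthogonality gives the first bound and the exact limit, and $V_1(j)\ge1$ from the term $t=0$. Multiplication by $I-B_\infty$ leaves $D_t^B$ unchanged for $t\ge1$. It changes the term $t=0$ of $V_1(j)$ from $1$ to $\|e_j-\pi_B\|^2\le2$, which gives the bound on $\Delta_y$. ∎

For out-degree weights, the limiting noise coefficient $20M_Bs_B$ of [1, Lemma 7] can thus be replaced by $9$. With compression, the tracker variance also enters the leading term of the convergence rate.

**Theorem 4 (Linear speedup with compressed messages).** Run (8) under Assumptions 1–3 and condition (9). Set
$$\tilde\sigma^2=\frac{1+\omega_y}{1-(\nu_B-1)\omega_y}\,\sigma^2,\qquad\alpha=\frac1c\sqrt{\frac{2n\Delta}{L\tilde\sigma^2T}}.$$
There is a $T_0$, depending on the problem, the network and the compressors, such that for $T\ge T_0$ every node $i$ satisfies
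$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_i^{(k)})\|^2\le3\tilde\sigma\sqrt{\frac{L\Delta}{nT}}.$$

*Proof.* Lemma 7 gives $\limsup(\sigma^2+\omega_yY^2/n)\le\tilde\sigma^2$. By (15),
$$\limsup\sqrt T\,\|\nabla f(w)\|_T^2\le\tilde\sigma\sqrt{8L\Delta/n}.$$
Lemma 6 gives $\|\nabla f(x_i)-\nabla f(w)\|_T=O(T^{-1/2})$, so the same bound holds with $x_i$ in place of $w$. The claim follows because $\sqrt8<3$. ∎

**Corollary 1 (One message format for all digraphs).** Let Assumptions 2 and 3 hold on any static strongly connected digraph, with in-degree weights $A$ and out-degree weights $B$. In (8), apply unbiased stochastic rounding to each coordinate, with unrestricted exponent. Keep no fractional mantissa bits for the trackers and two for the model increments. Then, with the stepsize of Theorem 4 and all sufficiently large $T$, every node satisfies
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_i^{(k)})\|^2\le9\sigma\sqrt{\frac{L\Delta}{nT}}.$$

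*Proof.* Unbiased rounding of $u\in[a,a']$ to the endpoints, where $a>0$, has variance
$$(u-a)(a'-u)\le\frac{(a'-a)^2}{4aa'}\,u^2.$$
With $b$ fractional bits, consecutive values satisfy $a'/a\le1+2^{-b}$. For $b=0$, which is the natural compression of [15], this gives $\omega_y=1/8$. For $b=2$ it gives $\omega_x=1/80$. Since $\nu_A,\nu_B\le8$, condition (9) holds and $\tilde\sigma\le3\sigma$. ∎

## 5 Conclusion

On a static digraph, the total noise in the Push-Pull tracker is controlled by how each node splits its mass, regardless of mixing time and skewness. The bound concerns the sum over nodes, and one node may carry more than its share. The admissible stepsize and the time needed to reach linear speedup still depend on the network. The best constant for out-degree weights lies between $3$ and $8$, and we have not determined it.

## References

1. L. Liang, G. Luo, K. Yuan. On the linear speedup of the Push-Pull method for decentralized optimization over digraphs. arXiv:2506.18075. Lemma numbers and the constant $20M_Bs_B$ refer to the long-form manuscript of this analysis, which is numbered differently from the arXiv text.
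2. S. Pu, W. Shi, J. Xu, A. Nedić. A Push-Pull gradient method for distributed optimization in networks. arXiv:1803.07588.
3. R. Xin, U. A. Khan. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Systems Letters*, 2018.
4. R. Xin, A. K. Sahu, U. A. Khan, S. Kar. Distributed stochastic optimization with gradient tracking over strongly-connected networks. arXiv:1903.07266.
5. R. You, S. Pu. Stochastic Push-Pull for decentralized nonconvex optimization. arXiv:2506.07021.
6. P. Frasca, R. Carli, F. Fagnani, S. Zampieri. Average consensus on networks with quantized communication. *International Journal of Robust and Nonlinear Control*, 2009.
7. T. Sauerwald, H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. *FOCS*, 2012.
8. A. Koloskova, T. Lin, S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. arXiv:2202.03836.
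9. S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.
10. Z. Song, L. Shi, S. Pu, M. Yan. Compressed gradient tracking for decentralized optimization over general directed networks. arXiv:2106.07243.
11. H. Taheri, A. Mokhtari, H. Hassani, R. Pedarsani. Quantized decentralized stochastic learning over directed graphs. arXiv:2002.09964.
12. M. T. Toghani, C. A. Uribe. On arbitrary compression for decentralized consensus and stochastic optimization over directed networks. arXiv:2204.08160.
13. F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422.
14. A. Koloskova, S. U. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
15. S. Horváth, C.-Y. Ho, Ľ. Horváth, A. N. Sahu, M. Canini, P. Richtárik. Natural compression for distributed deep learning. *MSML*, 2022.
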